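# High-dimensional logistic regression with missing data: The critical sample size for root-$n$ estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating one coefficient, or one contrast, in logistic regression with centered Gaussian covariates of unknown covariance. The sample size $n$ is proportional to the dimension $p$, the coefficient vector has bounded norm, and nothing is sparse. Covariates are missing completely at random. The law of the missingness pattern is arbitrary, provided that each pair of covariates is observed together with probability bounded below.

To every well-conditioned covariance $\Sigma_0$ we attach a critical sample size $n_c$, the top eigenvalue of an operator built from the Fisher information. If $n/n_c$ has a limit above one, a polynomial-time estimator is root-$n$ consistent on a fixed operator-norm neighborhood of $\Sigma_0$. If the limit is below one, no estimator is root-$n$ consistent on any such neighborhood. In the second case we find the exact minimax exponent when the squared Frobenius distance to a known $\Sigma_0$ is also limited to $B_n$, with $\log n\ll B_n\ll n$. The exponent is a ratio of elliptic integrals, and it depends on $\Sigma_0$ and on the missingness law only through $n_c/n$. For diagonal $\Sigma_0$, up to a bounded term, $n_c$ is the Perron eigenvalue of the matrix of inverse pairwise observation probabilities.

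## 1 Introduction

Every imputation method rests on a model for the covariates. In fixed dimension that model can be fitted accurately from the incomplete data, and missingness costs a constant factor in variance. When the dimension is comparable to the sample size, an unstructured covariance matrix cannot be estimated consistently in operator norm, and there may be no complete cases to fall back on.

With complete Gaussian data, an unknown covariance need not be an obstacle. The logistic maximum likelihood estimator is equivariant under linear maps. In the regime where it exists, its coordinates fluctuate on the scale $n^{-1/2}$ for any well-conditioned covariance (Sur and Candès, 2019; Zhao et al., 2022). Missing entries destroy this equivariance. Verchand and Montanari (2024) derived exact asymptotics for imputed, ridge-regularized logistic regression with independent covariates whose entries go missing independently. They asked what happens under dependent covariates and richer missingness mechanisms.

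Once the covariates may be dependent, the imputation model is itself uncertain, and a basic question arises. *How many incomplete observations are needed to estimate a coefficient at the rate $n^{-1/2}$, and what is the best rate with fewer?* We answer it locally around any well-conditioned Gaussian design, allowing arbitrary dependence among the missingness indicators.

### 1.1 Problem set-up

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $y_i\in\{\pm1\}$ and
$$x_i\sim \mathsf N(0,\Sigma),\qquad \mathbb P(y_i=1\mid x_i)=\rho'(\langle x_i,\theta\rangle),\qquad \rho(t)=\log(1+e^t).$$
Both $\Sigma\in\mathbb R^{p\times p}$ and $\theta\in\mathbb R^p$ are unknown. The target is $\langle a,\theta\rangle$ for a given unit vector $a$.

#### 1.1.1 Missing data model

We observe $y_i$, a set $\Omega_i\subseteq\{1,\dots,p\}$, and the entries of $x_i$ indexed by $\Omega_i$. The sets $\Omega_i$ are i.i.d. and independent of the covariates and labels. Their law is arbitrary and need not be known. Write
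$$\pi_{jk}=\mathbb P(j\in\Omega,\ k\in\Omega).$$
Blockwise, monotone and entrywise missingness are all included. We write MCAR($\alpha$) for the case in which each entry is observed independently with probability $\alpha$.

#### 1.1.2 Imputation under a working model

Fix a known *working covariance* $\Sigma_0$. Let $P_i$ be the orthogonal projection onto $\mathrm{span}\{\Sigma_0^{1/2}e_j:j\in\Omega_i\}$, and set
$$z_i=P_i\Sigma_0^{-1/2}x_i,\qquad S=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}.$$
Then $\Sigma_0^{1/2}z_i$ is the conditional-mean imputation of $x_i$ under $\mathsf N(0,\Sigma_0)$. The choice $\Sigma_0=I$ gives zero imputation. The triple $(P_i,z_i,y_i)$ is equivalent to the $i$th observation, and $S-I$ measures the error of the working model.

### 1.2 A motivating example

The following calculation is heuristic and is not used later. Take MCAR($\alpha$) data with $\Sigma$ close to $I$. By Stein's identity, $\theta$ is proportional to $\Sigma^{-1}\gamma$, where $\gamma=\mathbb E[yx]$. Expand
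$$a^\top\Sigma^{-1}\gamma=\sum_{m\ge0}a^\top(I-\Sigma)^m\gamma .$$
An entry of $\Sigma$ can be estimated with variance about $1/(\alpha^2n)$, and each matrix product sums over $p$ indices. An unbiased estimate of the $m$th term therefore has variance of order $n^{-1}(p/\alpha^2n)^m$. These variances are summable exactly when $n>p/\alpha^2$.

We will show that this barrier holds for every estimator. We will also identify what replaces $p/\alpha^2$ for general covariances and patterns, and how the rate deteriorates below it.

### 1.3 Contributions and paper outline

All results assume the Gaussian model above and the regularity conditions of Assumption 1.

**A sharp threshold.** Root-$n$ estimation near $\Sigma_0$ is possible above a critical sample size $n_c$ and impossible below it (Corollary 1). The impossibility applies to all procedures, including single and multiple imputation.

**The exact exponent.** Suppose that $\|S-I\|_{\mathrm{op}}\le\kappa<1$ and $\|S-I\|_F^2\le B_n$, where $\log n\ll B_n\ll n$. Below the threshold, the minimax error is $n^{-\omega/2+o(1)}$ for an explicit $\omega<1$ that depends only on $\kappa$ and $\lim n_c/n$ (Theorem 2).

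**Estimation with a wrong working model.** For any well-conditioned $\Sigma$ and $\Sigma_0$, we give an explicit sample size above which our estimator is root-$n$ consistent. A polynomial rate is attainable at every ratio $n/p$ (Theorem 1).

Section 2 states the results and Section 3 evaluates $n_c$ in examples. Section 4 contains the main proofs, and Section 5 discusses limitations. Supporting lemmas are proved in the appendices.

### 1.4 Related work

**Missing data.** Loh and Wainwright (2012) treat sparse linear regression with missing covariates. Wang et al. (2019) show, also in the sparse setting, that not knowing the covariance changes the dependence of the squared error of one coordinate from $1/\alpha$ to $1/\alpha^2$. Risebrow and Berrett (2026) obtain minimax rates for linear regression under structured and unstructured patterns. Ray Choudhury et al. (2026) study the $\ell_2$ risk of logistic regression with bounded covariates of unknown law and entrywise missingness. Ipsen and Hansen (2019) give a replica analysis of the phase transition in PCA with missing entries. To our knowledge, the literature contains no sharp root-$n$ threshold for general patterns and covariances.

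**Functionals with complete data.** Kong and Valiant (2018) estimate the signal strength through unbiased estimates of polynomials in $\Sigma$, an idea related to higher-order influence functions (Robins et al., 2008). Chen et al. (2024) obtain root-$n$ moment estimators in generalized linear models when $\Sigma$ is known or $p/n$ is small enough. We borrow the polynomial approach and the moment identity (2) from these works. Verzelen and Gassiat (2018) prove impossibility results under unknown covariance when $p$ is polynomially larger than $n$. Lu (2026) studies the minimax rate for a linear functional in the fully observed linear model with unknown covariance and $p/n>1$. Our contribution concerns incomplete data.

**Techniques.** Duality between moment matching and polynomial approximation is classical (Lepski et al., 1999; Cai and Low, 2011). Polyanskiy et al. (2017) combine it with complex analysis in population recovery. The map defining $n_c$ is the self-energy operator of the matrix Dyson equation (Ajanki et al., 2019). Lemma 2 is an elementary relative of the intrinsic freeness estimates of Bandeira et al. (2023). Our lower bound uses higher derivatives of the likelihood, following Bhattacharyya (1946), and its expansion in latent Gaussian variables is similar in spirit to Sohn and Wein (2025).

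### 1.5 Notation

Symmetric matrices carry the Frobenius inner product. For symmetric $A$, the operator $A\otimes A$ maps a symmetric matrix $X$ to $AXA$. For operators on matrices, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{HS}}$ are the operator and Hilbert–Schmidt norms. We write $W\sim\mathsf N(0,\mathcal V)$ for a centered Gaussian symmetric matrix with $\mathrm{Var}\langle W,X\rangle=\langle X,\mathcal VX\rangle$. We set $(M)_l=M(M-1)\cdots(M-l+1)$. Constants $c,C>0$ may depend on fixed parameters such as $K,\epsilon,\kappa,r$, but never on $n$ or $p$.

## 2 Main results

### 2.1 The critical sample size

**Assumption 1 (Regularity).** For a constant $K\ge1$,
$$K^{-1}\le n/p\le K,\qquad \min_{j,k}\pi_{jk}\ge K^{-1},\qquad K^{-1}I\preceq\Sigma_0\preceq KI .$$

Let $F=\mathbb EP$ and $\mathcal L=\mathbb E[P\otimes P]$. The Fisher information about $S$ in one incomplete covariate vector, at $S=I$, is $\mathcal L/2$.

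**Definition 1 (Critical sample size).** For $W\sim\mathsf N(0,\mathcal V)$, let $\nu(\mathcal V)$ be the largest eigenvalue of the map
$$\Phi_{\mathcal V}:X\mapsto\mathbb E[WXW]$$
on $p\times p$ matrices. The critical sample size at $\Sigma_0$ is
$$n_c=\nu(2\mathcal L^{-1}).$$
For a true covariance $\Sigma$ and a symmetric matrix $D$, put
$$\mathcal V_{S,D}=2(D\otimes D)\,\mathcal L^{-1}\,\mathbb E[PSP\otimes PSP]\,\mathcal L^{-1}\,(D\otimes D),\qquad n_c(\Sigma;\Sigma_0)=\nu(\mathcal V_{S,S^{-1/2}}). \tag{1}$$
In particular, $n_c(\Sigma_0;\Sigma_0)=n_c$.

The following properties are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) The eigenvalues of $\mathcal L$ and of $F$ lie in $[K^{-5},1]$, and $p+1\le n_c\le 2K^5p$.*

*(b) The map $\Phi_{\mathcal V}$ is self-adjoint with operator norm $\nu(\mathcal V)$, and $\nu(\mathcal V)$ has a real positive semidefinite eigenmatrix. For Hermitian $B\succeq0$, $\|\Phi_{\mathcal V}(B)\|_{\mathrm{op}}\le\|\mathcal V\|_{\mathrm{op}}\operatorname{tr}B$.*

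*(c) $|\nu(\mathcal V)-\nu(\mathcal V')|\le\|\mathcal V-\mathcal V'\|_{\mathrm{HS}}\le p\|\mathcal V-\mathcal V'\|_{\mathrm{op}}$. Moreover, $\nu\big((D\otimes D)\mathcal V(D\otimes D)\big)\le\|D\|_{\mathrm{op}}^4\nu(\mathcal V)$.*

*(d) Let $A$ be a symmetric matrix depending on $P$, and let $D$ be symmetric and deterministic. If both have bounded operator norm and $\|A-P\|_F\vee\|D-I\|_F\le t$, then*
$$\nu\big(2(D\otimes D)\mathcal L^{-1}\mathbb E[A\otimes A]\mathcal L^{-1}(D\otimes D)\big)=n_c+O(t\sqrt p).$$

### 2.2 Root-$n$ estimation under an arbitrary working model

Let $\gamma=\mathbb E[y\Sigma_0^{-1/2}x]$, $v=\theta^\top\Sigma\theta$ and $\xi\sim\mathsf N(0,1)$. Stein's identity gives $\gamma=2\mathbb E[\rho''(\sqrt v\xi)]\,S\Sigma_0^{1/2}\theta$. Hence
$$\gamma^\top S^{-1}\gamma=\big(\mathbb E[\xi\tanh(\sqrt v\,\xi/2)]\big)^2 .$$
The right side is smooth in $v\ge0$ with positive derivative. Therefore
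$$\langle a,\theta\rangle=\big(a^\top\Sigma_0^{-1/2}S^{-1}\gamma\big)\;\mathsf m\big(\gamma^\top S^{-1}\gamma\big) \tag{2}$$
for a known function $\mathsf m$, which is bounded and Lipschitz while $v$ stays in a bounded interval. We extend $\mathsf m$ by constants outside the relevant range.

Given $\epsilon\in(0,1)$ and a real polynomial $\varphi(s)=\sum_{j\le d}\varphi_js^j$ approximating $1/s$, the estimator is computed as follows.

1. Set aside two batches of $\lfloor\epsilon n/8\rfloor$ observations. On each, solve $(\sum_iP_i)\widehat\gamma=\sum_iy_iz_i$, giving $\widehat\gamma_1$ and $\widehat\gamma_2$.
2. From the rest, form $M=\lceil8d/\epsilon\rceil$ blocks of size $N=\lfloor(1-\epsilon/4)n/M\rfloor$. On block $b$, solve $\sum_iP_i\widehat S_bP_i=\sum_iz_iz_i^\top$.
3. Set
$$\widehat\varphi=\sum_{j\le d}\frac{\varphi_j}{(M)_j}\sum_{b_1,\dots,b_j\ \text{distinct}}\widehat S_{b_1}\cdots\widehat S_{b_j}.$$
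4. Return $\widehat t=(a^\top\Sigma_0^{-1/2}\widehat\varphi\,\widehat\gamma_1)\,\mathsf m(\widehat\gamma_2^\top\widehat\varphi\,\widehat\gamma_1)$, clipped to the range of the target. Return $0$ if one of the linear systems is singular.

For $\Sigma_0=I$, the matrix $\widehat S_b$ is the pairwise-complete sample covariance of block $b$. The sums over orderings in step 3 can be computed recursively over the $2^M$ subsets of blocks. We always take $d=O(\log n)$, so this requires polynomially many arithmetic operations.

**Theorem 1.** *Let Assumption 1 hold and fix $\epsilon\in(0,1)$. Suppose that $K^{-1}I\preceq\Sigma\preceq KI$ and $\|\theta\|_2\le K$.*

*(a) With tuning that depends only on $(n,K,\epsilon)$,*
$$\mathbb E|\widehat t-\langle a,\theta\rangle|\le Cn^{-1/2}\qquad\text{whenever}\qquad n_c(\Sigma;\Sigma_0)\le(1-\epsilon)n .$$

*(b) With tuning that depends only on $(n,K)$, $\mathbb E|\widehat t-\langle a,\theta\rangle|\le Cn^{-c}$, whatever the value of $n_c(\Sigma;\Sigma_0)$.*

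This theorem does not require the working model to be accurate.

### 2.3 The minimax rate

Fix $\kappa\in(0,1)$ and a vector $\theta_\star$ with $\|\theta_\star\|_2\le K$. Define
$$\mathcal P(\kappa,B)=\big\{(\Sigma,\theta):\ \|S-I\|_{\mathrm{op}}\le\kappa,\ \ \|S-I\|_F^2\le B,\ \ \|\theta-\theta_\star\|_2\le1\big\},$$
$$\mathfrak M_n(\kappa,B)=\inf_{\widehat t}\ \sup_{\mathcal P(\kappa,B)}\ \mathbb E|\widehat t-\langle a,\theta\rangle| .$$
The infimum is over all estimators. They may be randomized, and they may use $\Sigma_0$, $\theta_\star$ and the law of $\Omega$. For $r\ge1$, let
$$\omega(r,\kappa)=\frac{\displaystyle\int_\kappa^1\big[(t^2-\kappa^2)(r^4-\kappa^2t^2)\big]^{-1/2}\,\mathrm dt}{\displaystyle\int_\kappa^r\big[(t^2-\kappa^2)(r^4-\kappa^2t^2)\big]^{-1/2}\,\mathrm dt}. \tag{3}$$
This function is continuous. It equals $1$ at $r=1$ and lies in $(0,1)$ for $r>1$.

**Theorem 2.** *Let Assumption 1 hold along a sequence with $n\to\infty$ and $n_c/n\to r^2$. Let $B_n/\log n\to\infty$ and $B_n/n\to0$. For every sequence of unit vectors $a$ and centers $\theta_\star$:*

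*(a) If $r<1$, then $\mathfrak M_n(\kappa,B_n)\asymp n^{-1/2}$.*

*(b) If $r\ge1$, then $\mathfrak M_n(\kappa,B_n)=n^{-\omega(r,\kappa)/2+o(1)}$.*

*The estimator of Section 2.2 attains the rate in (a), and any exponent smaller than $\omega(r,\kappa)/2$ in (b).*

The location of the threshold does not depend on the Frobenius constraint.

**Corollary 1.** *Let Assumption 1 hold with $n_c/n\to r^2$. If $r<1$, then $\mathfrak M_n(\kappa,\infty)=O(n^{-1/2})$ for some fixed $\kappa>0$. If $r>1$, then for every $\kappa\in(0,1)$ there is $c>0$ such that $\mathfrak M_n(\kappa,\infty)\ge n^{-1/2+c}$ for all large $n$.*

The transition comes entirely from uncertainty about the imputation model. If $\Sigma$ is known, replacing $\widehat\varphi$ by $S^{-1}$ gives the rate $n^{-1/2}$ at every ratio $n/p$. Very little uncertainty is needed, since the lower bound already holds for $B_n=\log^2n$. Improving the squared Frobenius error of the working model from $o(p)$ to $\log^2n$ leaves the exponent unchanged.

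## 3 Illustrations

The next proposition, proved in Appendix A, evaluates $n_c$ for two families.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $\Sigma_0$ is diagonal, then for any pattern law $n_c$ is the largest eigenvalue of the matrix with entries $(1+\mathbf 1\{j=k\})/\pi_{jk}$.*

*(b) Suppose the events $\{j\in\Omega\}$ are independent and $K^{-1}I\preceq\Sigma\preceq KI$. With $T=F^{-1}\mathbb E[PSP]F^{-1}$,*
$$n_c=\operatorname{tr}(F^{-2})+O(\sqrt p),\qquad n_c(\Sigma;\Sigma_0)=\operatorname{tr}\big[(TS^{-1})^2\big]+O(\sqrt p).$$

**Entrywise missingness.** For diagonal $\Sigma_0$ and independent observation probabilities $\alpha_j$, we get $n_c=\sum_j\alpha_j^{-2}+O(1)$. This confirms the prediction of Section 1.2. For instance, $\alpha_j=1/2$ and $n=p$ give $r=2$. With $\kappa=1/2$, the minimax error is then about $n^{-0.32}$.

**Blockwise missingness.** Divide the covariates into three equal blocks, and let each subject omit one block chosen uniformly. For diagonal $\Sigma_0$, $n_c=5p/2+O(1)$. MCAR($2/3$) reveals the same fraction of entries but has $n_c=9p/4+O(1)$. Marginal observation rates therefore do not determine the threshold.

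**Correlated covariates.** Under MCAR($\alpha$), $\operatorname{tr}F=\alpha p$ for every $\Sigma_0$. Jensen's inequality gives $\operatorname{tr}(F^{-2})\ge p/\alpha^2$, so to leading order correlation can only raise the threshold. Without a pilot estimate one may take $\Sigma_0=I$. Theorem 1(a) then applies with $T=\Sigma+(\alpha^{-1}-1)\operatorname{diag}(\Sigma)$.

## 4 Proofs

We work in whitened coordinates, replacing $x,\theta,a$ by $\Sigma_0^{-1/2}x$, $\Sigma_0^{1/2}\theta$, $\Sigma_0^{-1/2}a$ and rescaling $a$ to unit length. This changes only constants. Thus $x\sim\mathsf N(0,S)$ and $z=Px$. We take $n$ large throughout.

Both bounds rest on one estimate for Wick products; see Janson (1997) for background. Let $(\xi_k)$ be finitely many independent standard Gaussians, and let $\mathcal H_j$ be their $j$th Wiener chaos. The operators $\xi_k^\dagger=\xi_k-\partial_k$ commute and map $\mathcal H_j$ to $\mathcal H_{j+1}$. For a vector or matrix $W=\sum_k\xi_kA_k$, put $W^\dagger=\sum_k\xi_k^\dagger A_k$. For a polynomial $f$, the Wick product is ${:}f(W){:}=f(W^\dagger)1$. The following lemma is proved in Appendix B.

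**Lemma 2.** *Fix $C_0,\epsilon>0$. Let $\psi$ be a $\mathbb C^p$-valued random vector with entries in $\mathcal H_j$.*

*(a) Let $W\sim\mathsf N(0,\mathcal V)$ be linear in $(\xi_k)$, with $\|\mathcal V\|_{\mathrm{op}}\le C_0/p$, and let $J$ be a unitary matrix. For large $p$ and $j+l\le C_0\log p$,*
$$\|(JW^\dagger)^l\psi\|_{L^2}^2\le C\,(\nu(\mathcal V)+\epsilon)^l\,\|\psi\|_{L^2}^2 .$$

*(b) Let $\zeta$ be a vector linear in $(\xi_k)$, with $\mathbb E|\zeta^\top v|^2\le\sigma^2\|v\|_2^2$ for all $v\in\mathbb C^p$. Then $\|(\zeta^\dagger)^\top\psi\|_{L^2}^2\le(j+1)\sigma^2\|\psi\|_{L^2}^2$.*

The exponent (3) enters through the next lemma, proved in Appendix C.

**Lemma 3.** *Let $0<\kappa<1<r$ and $\omega=\omega(r,\kappa)$.*

*(a) For each $\omega'\in(0,\omega)$ there are real polynomials $\varphi$ of degree $O(\log n)$ with*
$$\max_{s\in[1-\kappa,1+\kappa]}|\varphi(s)-1/s|+n^{-1/2}\max_{|w-1|=r}|\varphi(w)|\le Cn^{-\omega'/2}.$$

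*(b) For every $L\ge1$ and $\eta\in(0,1)$ there are $L+2$ points $\lambda_l\in[-\kappa,\kappa]$ and real weights with $\sum_l|w_l|\le1$ such that*
$$\Big|\sum_lw_l\lambda_l^m\Big|\le\eta r^m\quad(0\le m<L),\qquad\sum_l\frac{w_l}{1+\lambda_l}\ge c\,\eta^{\omega}.$$
*The constant $c$ depends only on $(r,\kappa)$.*

### 4.1 Proof of Theorem 1

We first bound the risk for a general polynomial.

**Proposition 2.** *In the setting of Theorem 1, let $1\le d\le C_0\log n$. Let $\mathcal C\subset\{|w|\le C_0\}$ be a contour of length at most $C_0$ that winds once around the spectrum of $S$, at distance at least $1/C_0$ from it. Put $D_w=|wI-S|^{-1/2}$, and suppose that*
$$\nu(\mathcal V_{S,D_w})\le(1-\epsilon)n\qquad\text{for all }w\in\mathcal C. \tag{4}$$
*Then*
$$\mathbb E|\widehat t-\langle a,\theta\rangle|\le C\Big(\max_{s\in\mathrm{spec}(S)}|\varphi(s)-1/s|+\frac{1+\max_{\mathcal C}|\varphi|}{\sqrt n}\Big).$$

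*Proof.* **Step 1: Conditioning on the patterns.** Consider the event on which, in every block and batch, the averages of $P_i\otimes P_i$ and of $P_i$ are within $n^{-1/4}$ of $\mathcal L$ and $F$ in operator norm. By the matrix Hoeffding inequality (Tropp, 2012), it fails with probability $O(n^{-1})$. The estimator is bounded, so we may condition on this event.

After conditioning, the blocks remain i.i.d. and independent of the two batches. Given the patterns, $\widehat S_b$ and $\widehat\gamma_j$ are unbiased, and $\mathrm{Cov}(zz^\top\mid P)=2PSP\otimes PSP$. Hence $E_b=\widehat S_b-S$ is centered, and
$$\|N\,\mathrm{Cov}(E_b)-\mathcal V_{S,I}\|_{\mathrm{op}}=o(1),\qquad\mathrm{Cov}(\widehat\gamma_j)\preceq(C/n)I. \tag{5}$$

**Step 2: Expanding the U-statistic.** Let $G=(wI-S)^{-1}$. Substitute $\widehat S_b=S+E_b$ and collect the terms with $l$ factors $E_b$. Cauchy's formula gives, for $u,v\in\mathbb R^p$,
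$$u^\top(\widehat\varphi-\varphi(S))v=\sum_{l=1}^d\frac1{2\pi\mathrm i}\oint_{\mathcal C}\varphi(w)T_l(w)\,\mathrm dw,\qquad T_l=\frac1{(M)_l}\sum_{\text{distinct}}u^\top GE_{b_1}G\cdots E_{b_l}Gv .$$
Summands that use different sets of blocks are uncorrelated. For a fixed set, the correlations between orderings are the pairings in the second moment of a Wick product. Thus
$$\mathbb E|T_l|^2=\frac{\|{:}u^\top G(WG)^lv{:}\|_{L^2}^2}{(M)_lN^l},\qquad W\sim\mathsf N(0,N\,\mathrm{Cov}(E_b)).$$
Our choice of $M$ and $N$ ensures $(M)_lN^l\ge n_1^l$, where $n_1=(1-\epsilon/2)n$.

Write $G=D_wJD_w$ with $J$ unitary, and put $\widetilde W=D_wWD_w/\sqrt{n_1}$. By (4), (5) and Lemma 1(c), the covariance of $\widetilde W$ has operator norm $O(1/p)$ and $\nu\le1-\epsilon/2+o(1)$. Apply Lemma 2(a) to the last $l-1$ factors $\widetilde W$, and Lemma 2(b) to the first. This gives
$$\mathbb E|T_l|^2\le\frac{Cl}{n}(1-\epsilon/4)^l\|u\|_2^2\|v\|_2^2 .$$
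Summing over $l$,
$$\mathbb E|u^\top(\widehat\varphi-\varphi(S))v|\le Cn^{-1/2}\max_{\mathcal C}|\varphi|\,\|u\|_2\|v\|_2. \tag{6}$$

**Step 3: Adding the labels.** Apply (6) conditionally on the batches, with $v=\widehat\gamma_1$ and $u\in\{a,\widehat\gamma_2\}$. By (5), $\mathbb E\|\widehat\gamma_j\|_2^2\le C$. Replacing $\varphi(S)$ by $S^{-1}$ therefore costs at most $C\max_{\mathrm{spec}(S)}|\varphi(s)-1/s|$. Again by (5), $a^\top S^{-1}\widehat\gamma_1$ and $\widehat\gamma_2^\top S^{-1}\widehat\gamma_1$ are unbiased, with variances $O(1/n+p/n^2)$. The claim follows from (2), since $\mathsf m$ is bounded and Lipschitz. ∎

We now prove Theorem 1. The spectrum of $S$ lies in $[K^{-2},K^2]$. Let $c_1=\epsilon/(4K^2)$, and let $\mathcal C$ be the boundary of the region $\{\mathrm{Re}\,w\ge c_1,\ |w|\le3K^2\}$. For $w\in\mathcal C$, every eigenvalue $s$ of $S$ satisfies $|w-s|\ge(1-\epsilon/4)s$. Lemma 1(c) gives
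$$\nu(\mathcal V_{S,D_w})\le(1-\epsilon/4)^{-2}\,n_c(\Sigma;\Sigma_0)\le(1-\epsilon/2)n .$$
Take $\varphi(w)=\big(1-(1-hw)^{d+1}\big)/w$ with $h=c_1/(9K^4)$. Throughout the region, $|1-hw|^2\le1-hc_1$. Hence $|\varphi|\le2/c_1$ on $\mathcal C$, and the approximation error on the spectrum is at most $Ce^{-cd}$. Proposition 2, with $\epsilon/2$ in place of $\epsilon$ and $d=\lceil C\log n\rceil$, proves (a).

For (b), use the same polynomials with $\epsilon=1/2$. Take $\mathcal C$ to be a circle of large constant radius, so that (4) holds by Lemma 1(c). The risk is at most $Ce^{-cd}+C^dn^{-1/2}$. Choosing $d$ to be a small multiple of $\log n$ completes the proof. ∎

### 4.2 Proof of Theorem 2: upper bounds

By Lemma 1(d),
$$|n_c(\Sigma;\Sigma_0)-n_c|\le C\sqrt p\,\|S-I\|_F. \tag{7}$$
This is $o(n)$ uniformly over $\mathcal P(\kappa,B_n)$. For $r<1$, the upper bound therefore follows from Theorem 1(a), after enlarging $K$.

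For $r\ge1$, fix $r_2>r$ and let $\mathcal C=\{|w-1|=r_2\}$. On this circle, $\|\sqrt{r_2}D_w-I\|_F\le C\|S-I\|_F$. Lemma 1(d) gives $\nu(\mathcal V_{S,D_w})=n_c/r_2^2+o(n)$, so (4) holds for some $\epsilon>0$. Proposition 2 and Lemma 3(a) bound the risk by $Cn^{-\omega'/2}$ for any $\omega'<\omega(r_2,\kappa)$. Now let $r_2\downarrow r$. ∎

### 4.3 Proof of Theorem 2: lower bounds

The samples generated by $(\Sigma_0,\theta_\star\pm a/\sqrt n)$ have bounded Kullback–Leibler divergence, even with complete data. Hence $\mathfrak M_n\ge cn^{-1/2}$, which settles the case $r\le1$.

Let $r>1$. Fix a small $\epsilon>0$, and set
$$r_1=r-\epsilon>1,\qquad\kappa_1=\kappa-14\epsilon>0,\qquad\omega_1=\omega(r_1,\kappa_1).$$
We take $\epsilon$ small enough that $(1/2+\epsilon)\omega_1<1/2-\epsilon$. We construct two priors in an experiment with a Gaussian response, and then convert that response into a logistic label.

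**Step 1: The priors.** Let $L=\lceil\log n/\log(1/\kappa)\rceil$. Lemma 3(b) provides points $\lambda_l\in[-\kappa_1,\kappa_1]$ and weights $w_l$ whose moments $\mu_m=\sum_lw_l\lambda_l^m$ satisfy
$$|\mu_m|\le n^{-1/2-\epsilon}r_1^m\quad(m<L),\qquad\sum_l\frac{w_l}{1+\lambda_l}\ge c\,n^{-(1/2+\epsilon)\omega_1}. \tag{8}$$
List the points twice to form $\Lambda=\operatorname{diag}(\lambda,\lambda)$, of size $k=2(L+2)$. With operations taken entrywise, define vectors in $\mathbb R^k$ by
$$\mathbf c=\epsilon\big(0,\ \operatorname{sign}(w)\sqrt{|w|}\big),\qquad\mathbf b(t)=\epsilon\big(\cos t\,\sqrt{|w|},\ \sin t\,\sqrt{|w|}\big),\qquad|t|\le\pi/2 .$$
Both have norm at most $\epsilon$, and
$$\mathbf b'(t)^\top\Lambda^m\mathbf b(t)=0,\qquad\mathbf b'(t)^\top\Lambda^m\mathbf c=\epsilon^2\mu_m\cos t. \tag{9}$$

Let $H\succeq0$ be an eigenmatrix of $\Phi_{2\mathcal L^{-1}}$ with eigenvalue $n_c$ and $\|H\|_F=1$. By Lemma 1(a) and (b), $\|H\|_{\mathrm{op}}\le C/\sqrt p$. Let $U=(u_1,\dots,u_k)$ be a $p\times k$ standard Gaussian matrix, and define
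$$\mathcal R=\mathcal L^{-1}/n_c,\qquad\Delta=\mathcal R\big(U\Lambda U^\top-(\operatorname{tr}\Lambda)I\big),\qquad V=HU .$$
The factor $\mathcal L^{-1}$ places the perturbation where the patterns carry the least information. The next lemma, proved in Appendix D, shows that $\Delta$ acts as $\Lambda$ on the columns of $V$ and has no larger eigenvalues.

**Lemma 4.** *We have $\mathbb E\|\Delta\|_F^2\le Ck$. With probability at least $1-n^{-10}$, $\|\Delta\|_{\mathrm{op}}<\kappa_1+\epsilon$, $\|\Delta\|_F<p^{1/4}$, and*
$$\|V^\top V-I\|_F+\|V^\top a\|_2+\|\Delta a\|_2+\|\Delta V-V\Lambda\|_F\le\eta_n:=n^{-1/2+\epsilon}.$$

Embed $\mathbb R^p$ in $\mathbb R^{p+1}$, with extra unit vector $e_0$. Let $(x_i,s_i)$ be i.i.d. centered Gaussian vectors with covariance
$$S_t^+=\begin{pmatrix}S&V\mathbf b(t)\\ \mathbf b(t)^\top V^\top&1\end{pmatrix},\qquad S=I+\Delta+a(V\mathbf c)^\top+(V\mathbf c)a^\top .$$
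To keep this matrix positive definite, we reweight the law of $U$ by the cutoff
$$\chi(U)=1\wedge\Big(2-\max\Big\{\frac{\|\Delta\|_{\mathrm{op}}-\kappa_1}{\epsilon},\ \frac{\|V\|_{\mathrm{op}}}2,\ \frac{\|\Delta\|_F}{p^{1/4}}\Big\}\Big)_+ .$$
On the support of $\chi$, $\|S_t^+-I\|_{\mathrm{op}}\le\kappa$ and $\|S_t^+-I\|_F\le Cp^{1/4}$. The gradient of $\chi$ has norm at most $C(1+\|U\|_F)$, and it vanishes on the event of Lemma 4. Hence $\mathbb E\chi\to1$ and $\mathbb E\|\nabla\chi\|_F\le n^{-1}$.

Let $P_i^+$ be the projection onto $\mathrm{range}(P_i)+\mathrm{span}(\theta_\star,e_0)$. The *enlarged experiment* reveals $P_i$ and $P_i^+(x_i,s_i)$ for each $i$. Equivalently, it reveals $P_i$, $z_i$, $\langle\theta_\star,x_i\rangle$ and $s_i$.

**Step 2: Derivatives of a test.** Let $g$ be any function of the enlarged data with $|g|\le1$, and let $\bar g(S^+)$ be its expectation under covariance $S^+$. Write $\partial$ for the gradient with respect to the symmetric matrix $S^+$. The following lemma is proved in Appendix D.

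**Lemma 5.** *Let $\|S^+-I\|_{\mathrm{op}}\le\kappa$. Let $A$ be the pseudoinverse of $P^+S^+P^+$, and let $Z\sim\mathsf N\big(0,\frac n2\mathbb E[A\otimes A]\big)$. For every real homogeneous polynomial $f$ of degree $m\ge1$,*
$$|f(\partial)\bar g(S^+)|\le e^{Cm^2/n}\,\|{:}f(Z){:}\|_{L^2}.$$

Extend $H$ by zero to $\mathbb R^{p+1}$, and let $\mathcal R$ act on the leading $p\times p$ block. Put $\mathsf D=2\mathcal R(\partial)$. This is a matrix of commuting differential operators with constant coefficients.

On the support of $\chi$, we have $A-P^+=-A(S^+-I)P^+$ and $\|P^+-P\|_F\le\sqrt2$. The leading block $A_1$ of $A$ therefore satisfies $\|A_1-P\|_F\le Cp^{1/4}$. The matrix $2\mathcal R(Z)$ has covariance
$$\frac{2n}{n_c^2}\,\mathcal L^{-1}\,\mathbb E[A_1\otimes A_1]\,\mathcal L^{-1}.$$
Its operator norm is $O(1/p)$. By Lemma 1(d), its value of $\nu$ is $n/n_c+o(1)=r^{-2}+o(1)$. In addition,
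$$\mathbb E\|HZa\|_2^2\le Cn,\qquad\mathrm{Cov}(HZe_0)\preceq Cn\|H\|_{\mathrm{op}}^2I\preceq CI .$$
Lemmas 2 and 5 now give, on the support of $\chi$, for $m\le L$ and $v\in\mathbb R^p$,
$$|e_0^\top\partial H\mathsf D^mv\,\bar g|\le C\sqrt L\,r_1^{-m}\|v\|_2,\qquad|e_0^\top\partial H\mathsf D^mH\partial a\,\bar g|\le C\sqrt{Ln}\,r_1^{-m}. \tag{10}$$

**Step 3: The two mixtures are close.** Let $\Psi(t)=\mathbb E[\chi\,\bar g(S_t^+)]$, and define
$$T_{m,l}=\mathbb E\big[\chi\,(e_0^\top\partial H\mathsf D^m\bar g)\,u_l\big].$$
Then $\Psi'(t)=2\sum_l\mathbf b_l'(t)\,T_{0,l}$. For any smooth function $f$ of $S_t^+$, the chain rule gives
$$\nabla_{u_l}f=\lambda_l(\mathsf Df)u_l+2H(\partial f)(\mathbf c_la+\mathbf b_le_0),$$
where $\lambda_l=\Lambda_{ll}$. Gaussian integration by parts in $u_l$ therefore yields the exact recursion
$$T_{m,l}=\lambda_lT_{m+1,l}+2\mathbb E\big[\chi\,e_0^\top\partial H\mathsf D^mH\partial(\mathbf c_la+\mathbf b_le_0)\,\bar g\big]+\mathbb E\big[(e_0^\top\partial H\mathsf D^m\bar g)\nabla_{u_l}\chi\big].$$
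Iterate this $L$ times and sum over $l$. By (9), the terms ending in $e_0$ cancel, and those ending in $a$ acquire the factor $\epsilon^2\mu_m\cos t$. Using (10),
$$|\Psi'(t)|\le C\sqrt{Ln}\sum_{m<L}|\mu_m|r_1^{-m}+Ck\kappa^L\sqrt{Lp}+CkL^{3/2}\,\mathbb E\|\nabla\chi\|_F .$$
By (8) and $\kappa^L\le1/n$, the right side tends to zero, uniformly in $t$ and $g$. The mixtures of the enlarged experiment at $t=\pi/2$ and $t=-\pi/2$ are thus at total variation distance $o(1)$.

**Step 4: The targets are separated.** Put $\mathbf b=\mathbf b(\pi/2)=-\mathbf b(-\pi/2)$ and $\beta=S^{-1}V\mathbf b$. At $t=\pm\pi/2$,
$$s\mid x\sim\mathsf N(\pm\langle\beta,x\rangle,\sigma_U^2),\qquad\sigma_U^2=1-\mathbf b^\top V^\top S^{-1}V\mathbf b .$$
On the event of Lemma 4, the matrix $\widetilde V=(a,V)$ satisfies
$$\widetilde V^\top\widetilde V=I+O(\eta_n),\qquad S\widetilde V=\widetilde V\widetilde S+O(\eta_n),\qquad\widetilde S=\begin{pmatrix}1&\mathbf c^\top\\ \mathbf c&I+\Lambda\end{pmatrix}.$$
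Both $S$ and $\widetilde S$ are at least $(1-\kappa)I$, so $\widetilde V^\top S^{-1}\widetilde V=\widetilde S^{-1}+O(\eta_n)$. Consequently, for a deterministic $\sigma^2\in(0,1]$,
$$\langle a,\beta\rangle=-\frac{\epsilon^2\sum_lw_l/(1+\lambda_l)}{1-\mathbf c^\top(I+\Lambda)^{-1}\mathbf c}+O(\eta_n),\qquad\sigma_U^2=\sigma^2+O(\eta_n). \tag{11}$$
The denominator lies in $(0,1]$. By (8) and our choice of $\epsilon$, $\langle a,\beta\rangle\le-c\,n^{-(1/2+\epsilon)\omega_1}$.

**Step 5: Producing logistic labels.** Let $\tau=n^{-\epsilon}$, $\theta_\pm=\theta_\star\pm\tau\beta$ and $m_0=\lceil1/\epsilon\rceil$. Define
$$h=\sum_{j=0}^{m_0}\frac{(-\tau^2\sigma^2/2)^j}{j!}\,\rho^{(2j+1)} .$$
For $j\ge2$ we have $|\rho^{(j)}|\le C_j\rho''$, and $\rho''\le\rho'\wedge(1-\rho')$. Hence $0\le h\le1$ for large $n$.

Given the enlarged data, set $y_i=1$ with probability $h(\langle\theta_\star,x_i\rangle+\tau s_i)$. This rule depends neither on $U$ nor on the sign. The function $h$ is a truncated inverse of Gaussian smoothing at variance $\tau^2\sigma^2$. Taylor's theorem and (11) therefore give, uniformly in $x$ and on the event of Lemma 4,
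$$\mathbb P(y=1\mid x,U)=\rho'(\langle\theta_\pm,x\rangle)+O(\tau^{2m_0+2}+\tau^2\eta_n)=\rho'(\langle\theta_\pm,x\rangle)+O(n^{-1/2-\epsilon}).$$
Since $\mathbb E_x[1/\rho''(\langle\theta_\pm,x\rangle)]\le C$, the $\chi^2$ divergence from the logistic model is $O(n^{-1-2\epsilon})$ per observation. The total variation distance between the full samples is thus $o(1)$.

**Step 6: Conclusion.** By Steps 3 and 5, the priors $(S,\theta_+)$ and $(S,\theta_-)$ induce laws of $(P_i,z_i,y_i)_{i\le n}$ at total variation distance $o(1)$. Since $k=O(\log n)=o(B_n)$, Markov's inequality shows that each prior gives mass $1-o(1)$ to $\mathcal P(\kappa,B_n)$. By Step 4, with probability $1-o(1)$ the two targets lie on opposite sides of $\langle a,\theta_\star\rangle$, each at distance at least $c\,n^{-\epsilon-(1/2+\epsilon)\omega_1}$ from it. Le Cam's testing bound gives
$$\mathfrak M_n(\kappa,B_n)\ge c\,n^{-\epsilon-(1/2+\epsilon)\omega_1}.$$
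Letting $\epsilon\downarrow0$ completes the proof. ∎

### 4.4 Proof of Corollary 1

For $\kappa\le1/2$, (7) gives $n_c(\Sigma;\Sigma_0)\le n_c+C\kappa p$ on $\mathcal P(\kappa,\infty)$, with $C$ depending only on $K$. If $r<1$ and $\kappa$ is small, Theorem 1(a) applies. If $r>1$, apply Theorem 2(b) to the subclass $\mathcal P(\kappa,\log^2n)$. ∎

## 5 Discussion

For Gaussian covariates missing completely at random, a single number $n_c$ determines whether root-$n$ estimation is locally possible. It combines the covariance and the pattern law, and it also fixes the exponent in Theorem 2. The upper and lower bounds meet because both are governed by powers of the same operator. Measuring one more moment multiplies the variance of the estimator by $n_c/n$, and multiplies the information available to a test by $n/n_c$.

Several questions remain open. The exact exponent is proved only when the working model has squared Frobenius error $o(p)$. Without such a model, Theorem 1 gives a sufficient sample size and Corollary 1 gives a necessary one, and the two need not agree. We have not derived a limit distribution, so the confidence intervals that follow from Markov's inequality are conservative. Finally, the identity (2) uses Gaussianity, and we do not treat missingness that depends on the data.

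## References

- O. Ajanki, L. Erdős and T. Krüger (2019). Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* 173.
- A. Bandeira, M. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- X. Chen, L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- D. Evans and R. Høegh-Krohn (1978). Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.* 17.
- N. Ipsen and L. Hansen (2019). Phase transition in PCA with missing data: Reduced signal-to-noise ratio, not sample size! arXiv:1905.00709.
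- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- P.-L. Loh and M. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* 40.
- J. Lu (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- J. Ray Choudhury, K. A. Verchand, R. Samworth and A. Pananjady (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
- B. Risebrow and T. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
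- J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Y. Sohn and A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- P. Sur and E. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- K. A. Verchand and A. Montanari (2024). High-dimensional logistic regression with missing data: Imputation, regularization, and universality. arXiv:2410.01093.
- N. Verzelen and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
- Y. Wang, J. Wang, S. Balakrishnan and A. Singh (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.
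- Q. Zhao, P. Sur and E. Candès (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* 28.

## Appendix A. Properties of the critical sample size

### A.1 Proof of Lemma 1

**(b)** Self-adjointness follows from the symmetry of $W$. The map $\Phi_{\mathcal V}$ preserves positive semidefiniteness. The spectral radius of a positive map on a matrix algebra is an eigenvalue with a positive semidefinite eigenmatrix (Evans and Høegh-Krohn, 1978), and we may take the real part of that eigenmatrix. If $B=\sum_kb_kb_k^*$ and $u$ is a unit vector, then
$$u^*\Phi_{\mathcal V}(B)u=\sum_k\mathbb E|b_k^*Wu|^2\le\|\mathcal V\|_{\mathrm{op}}\operatorname{tr}B .$$

**(c)** Extend $\mathcal V$ by zero on antisymmetric matrices. Then $\mathcal V$ and $\Phi_{\mathcal V}$ have the same entries $\mathbb E[W_{ij}W_{gh}]$, arranged differently. Hence $\|\Phi_{\mathcal V}-\Phi_{\mathcal V'}\|_{\mathrm{HS}}=\|\mathcal V-\mathcal V'\|_{\mathrm{HS}}$, which gives the first claim. The map associated with $DWD$ is $X\mapsto D\Phi_{\mathcal V}(DXD)D$, which gives the second.

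**(a)** Let $I_\Omega$ be the coordinate projection onto $\Omega$. The principal submatrices of $\Sigma_0$ are at most $KI$, so $P\succeq K^{-1}\Sigma_0^{1/2}I_\Omega\Sigma_0^{1/2}$. The form $\operatorname{tr}(XAXA)$ is monotone in $A\succeq0$. Therefore
$$\langle X,\mathcal LX\rangle\ge K^{-2}\sum_{j,k}\pi_{jk}\big(\Sigma_0^{1/2}X\Sigma_0^{1/2}\big)_{jk}^2\ge K^{-5}\|X\|_F^2 .$$
For a unit vector $u$, $u^\top Fu\ge\mathbb E(u^\top Pu)^2\ge K^{-5}$. The upper bounds on $\mathcal L$ and $F$ are immediate. Testing $\Phi_{2\mathcal L^{-1}}$ at $I$ gives $n_c\ge\operatorname{tr}(2\mathcal L^{-1})/p\ge p+1$. Part (c) with $\mathcal V'=0$ gives $n_c\le2K^5p$.

**(d)** We have $\|A\otimes A-P\otimes P\|_{\mathrm{HS}}\le C\sqrt p\,\|A-P\|_F$, and likewise for $D$ and $I$. All factors have bounded operator norm, so the claim follows from (c). ∎

### A.2 Proof of Proposition 1

**(a)** Here $P=I_\Omega$, and $\mathcal L$ multiplies the $(j,k)$ entry by $\pi_{jk}$. The entries of $W\sim\mathsf N(0,2\mathcal L^{-1})$ are independent up to symmetry, with variances $(1+\mathbf 1\{j=k\})/\pi_{jk}$. On diagonal matrices, $\Phi$ acts as this variance matrix. Off the diagonal, $\Phi(X)_{jk}=X_{kj}/\pi_{jk}$. The Perron eigenvalue of a symmetric nonnegative matrix is at least each of its entries, so the diagonal part determines $n_c$.

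**(b)** Adding one index to $\Omega$ changes $P$ by a rank-one projection. It therefore changes $A=PSP$ by a matrix of bounded nuclear norm. Let $\bar A=\mathbb EA$, and let $A'$ be an independent copy of $A$. The Efron–Stein inequality, applied conditionally on $A'$, gives
$$\|\mathbb E[A\otimes A]-\bar A\otimes\bar A\|_{\mathrm{HS}}^2\le\mathbb E\big[\operatorname{tr}\big((A-\bar A)(A'-\bar A)\big)\big]^2\le Cp .$$
The case $S=I$ gives $\|\mathcal L-F\otimes F\|_{\mathrm{HS}}\le C\sqrt p$. Hence $\mathcal V_{S,S^{-1/2}}$ is within $C\sqrt p$ of $2\widetilde T\otimes\widetilde T$ in Hilbert–Schmidt norm, where $\widetilde T=S^{-1/2}TS^{-1/2}$. For the latter covariance,
$$\Phi(X)=\operatorname{tr}(\widetilde TX)\widetilde T+\widetilde TX^\top\widetilde T,$$
which has norm $\|\widetilde T\|_F^2+O(1)$. Lemma 1(c) gives the second formula. The first is its special case $S=I$, $T=F^{-1}$. ∎

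## Appendix B. Wick products: proof of Lemma 2

All inner products are in $L^2$. For $f,g\in\mathcal H_j$ we use the standard identities
$$\langle\xi_k^\dagger f,\xi_m^\dagger g\rangle=\mathbf 1\{k=m\}\langle f,g\rangle+\langle\partial_mf,\partial_kg\rangle,\qquad\sum_k\|\partial_kf\|^2=j\|f\|^2. \tag{12}$$
By Cauchy–Schwarz, they imply $\|\sum_k\xi_k^\dagger f_k\|^2\le(j+1)\sum_k\|f_k\|^2$. For $\zeta=\sum_k\xi_k\zeta_k$, take $f_k=\zeta_k^\top\psi$. This proves (b).

For (a), rotate the Gaussian variables so that $W=\sum_k\xi_kA_k$, where the $A_k$ are Frobenius-orthogonal and $\|A_k\|_F^2\le C_0/p$. For Hermitian $B\succeq0$, write $\|\psi\|_B^2=\mathbb E[\psi^*B\psi]$. By (12),
$$\|W^\dagger\psi\|_B^2=\|\psi\|_{\Phi_{\mathcal V}(B)}^2+\mathbb E\sum_{i,g,h}\overline{Y_{igh}}\,Y_{ihg},\qquad Y_{igh}=\sum_k(B^{1/2}A_k)_{ig}\,\overline{\partial_k\psi_h}.$$
By Cauchy–Schwarz and the orthogonality of the $A_k$, the last term is at most
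$$\mathbb E\sum_{i,g,h}|Y_{igh}|^2\le\|B\|_{\mathrm{op}}\frac{C_0}p\sum_k\|\partial_k\psi\|^2=\|B\|_{\mathrm{op}}\frac{C_0j}p\|\psi\|^2 .$$
Put $\delta=C_0^2\log p/p$. In every chaos of order at most $C_0\log p$, we obtain
$$\|JW^\dagger\psi\|_B^2\le\|\psi\|_{B'}^2,\qquad B'=\Phi_{\mathcal V}(J^*BJ)+\delta\|B\|_{\mathrm{op}}I .$$
Let $\eta=\epsilon/C_0$ and $[B]=p^{-1/2}\|B\|_F+\eta\|B\|_{\mathrm{op}}$. By Lemma 1(b) and $\operatorname{tr}B\le\sqrt p\,\|B\|_F$,
$$[B']\le(\nu(\mathcal V)+\eta C_0)\,p^{-1/2}\|B\|_F+(1+\eta)\delta\|B\|_{\mathrm{op}}\le(\nu(\mathcal V)+\epsilon)[B]$$
for large $p$. Start from $B=I$ and remove the $l$ factors one at a time from the left. This proves (a) with $C=1+1/\eta$. ∎

## Appendix C. Polynomial approximation: proof of Lemma 3

We first show that $\omega(r,\kappa)$ is the harmonic measure of the circle, seen from $-1$, in the domain $\mathbb D_r=\{|z|<r\}\setminus[-\kappa,\kappa]$. Consider
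$$u(z)=\mathrm{Re}\int_\kappa^z\big[(t^2-\kappa^2)(r^4-\kappa^2t^2)\big]^{-1/2}\,\mathrm dt .$$
The period around $[-\kappa,\kappa]$ is imaginary, so $u$ is single-valued. It is even, bounded, and harmonic off $[-\kappa,\kappa]$ and the real rays $|t|\ge r^2/\kappa$. It vanishes on the interval and is constant on the rays. Inversion in the circle $|z|=r$ exchanges these two sets, so $u$ equals half that constant on the circle. The harmonic measure is therefore $u(-1)/u(r)$, which is (3).

**(a)** Choose $r'>r$ with $\omega''=\omega(r',\kappa)>\omega'$. Let $\phi$ map $\mathbb D_{r'}$ conformally onto an annulus $\{1<|z|<R\}$, sending the slit to the unit circle and commuting with complex conjugation. Then $\phi(-1)$ is real and $|\phi(-1)|=R^{\omega''}$.

The boundary values of $\phi$ on the two sides of the slit are reciprocal. Hence $\phi^m+\phi^{-m}$ extends analytically to $\{|z|<r'\}$. Approximate it within $1$ on $\{|z|\le r\}$ by a Taylor polynomial, and divide by $3$. For a large fixed $m$, this gives a real polynomial $q_1$ with
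$$|q_1|\le1\ \text{ on }[-\kappa,\kappa],\qquad|q_1|\le R^m\ \text{ on }|z|=r,\qquad|q_1(-1)|\ge R^{m\omega'} .$$
Let $q=q_1^j$ with $j=\lfloor\log n/(2m\log R)\rfloor$. Then $|q|\le\sqrt n$ on the circle and $|q(-1)|\ge cn^{\omega'/2}$. The polynomial
$$\varphi(w)=\frac{1-q(w-1)/q(-1)}{w}$$
has the required properties.

**(b)** Maximize $\int(1+\lambda)^{-1}\mathrm dw(\lambda)$ over signed measures $w$ on $[-\kappa,\kappa]$ of total variation at most one that satisfy the $L$ moment constraints. By the minimax theorem, the maximum equals the infimum, over real polynomials $f(z)=\sum_{m<L}f_mz^m$, of
$$v(f)=\max_{|\lambda|\le\kappa}\Big|\frac1{1+\lambda}-f(\lambda)\Big|+\eta\sum_m|f_m|r^m .$$
Let $q(z)=1-(1+z)f(z)$. Then $q(-1)=1$, $|q|\le2v(f)$ on the slit, and $|q|\le1+(1+r)v(f)/\eta$ on the circle. Since $\log|q|$ is subharmonic,
$$1\le\big(2v(f)\big)^{1-\omega}\big(1+(1+r)v(f)/\eta\big)^\omega .$$
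If $v(f)\le\eta$, this forces $v(f)\ge c\ge c\eta^\omega$. If $v(f)>\eta$, it gives $v(f)\ge c\eta^\omega$ directly. By Carathéodory's theorem in $\mathbb R^{L+1}$, a maximizer can be replaced by a measure with at most $L+2$ atoms and the same $L+1$ integrals. ∎

## Appendix D. Auxiliary proofs for the lower bound

### D.1 Proof of Lemma 4

Let $W\sim\mathsf N(0,2\mathcal L^{-1})$ and $\Phi=\Phi_{2\mathcal L^{-1}}$. The entries $\mathcal R_{ij,gh}=\mathbb E[W_{ij}W_{gh}]/(2n_c)$ are symmetric within each pair of indices. Define
$$\Gamma_{jj'}=\sum_{i,g,h}\mathcal R_{ij,gh}\mathcal R_{ij',gh}.$$
For a unit vector $v$, $v^\top\Gamma v\le p\|\mathcal R\|_{\mathrm{op}}^2\le C/p$. Thus $\operatorname{tr}\Gamma\le C$ and $\|\Gamma\|_F^2\le C/p$.

Write $\Delta=\sum_l\lambda_lQ_l$, where $Q_l=\mathcal R(u_lu_l^\top-I)$. Then $\mathbb E\|\Delta\|_F^2=2\operatorname{tr}\Gamma\sum_l\lambda_l^2\le Ck$.

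Let $N_l$ be the linear map $X\mapsto\Phi(X)u_l/n_c$ from matrices to vectors. Its entries are $(N_l)_{i,jh}=2\sum_g\mathcal R_{ij,gh}u_{l,g}$, and $N_l(H)=Hu_l$. Wick's product formula gives
$$\begin{aligned}
Q_lHu_m&=\mathbf 1\{l=m\}\,Hu_l+Y^{(3)}_{lm},\\
Q_lQ_m&=\mathbf 1\{l=m\}\,(N_lN_l^\top-2\Gamma)+Y^{(4)}_{lm},\\
N_l^\top N_m&=\mathbf 1\{l=m\}\,(\Phi/n_c)^2+Y^{(2)}_{lm},
\end{aligned} \tag{13}$$
where $Y^{(q)}_{lm}$ has entries in the $q$th chaos. The coefficient arrays of these three remainders are, respectively,
$$\sum_j\mathcal R_{ij,gh}H_{jf},\qquad\sum_j\mathcal R_{ij,gh}\mathcal R_{ji',g'h'},\qquad4\sum_i\mathcal R_{ij,gh}\mathcal R_{ij',g'h'} .$$
Their squared Euclidean norms are $\operatorname{tr}(H\Gamma H)$, $\|\Gamma\|_F^2$ and $16\|\Gamma\|_F^2$. Each remainder therefore has mean squared Frobenius norm $O(1/p)$. The same holds for $Q_la$, for $a^\top Hu_l$ and for $u_l^\top H^2u_m-\mathbf 1\{l=m\}$, because $a^\top\Gamma a$, $\|Ha\|_2^2$ and $\|H^2\|_F^2$ are all $O(1/p)$.

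These are $O(k^2)$ Gaussian polynomials of degree at most four. By hypercontractivity, with probability at least $1-n^{-10}$ each has norm at most $n^{-1/2+\epsilon/2}$, and also $\|\Delta\|_F<p^{1/4}$. Summing over $l$ and $m$ gives the displayed bound in the lemma.

On the same event, the third line of (13) and $\|\Phi\|_{\mathrm{op}}=n_c$ give
$$\Big\|\sum_lN_lN_l^\top\Big\|_{\mathrm{op}}=\big\|(N_l^\top N_m)_{l,m}\big\|_{\mathrm{op}}\le1+o(1).$$
The second line then gives $\|\Delta^2\|_{\mathrm{op}}\le\kappa_1^2+o(1)$. ∎

### D.2 Proof of Lemma 5

Let $\ell_X$ be the likelihood ratio of the enlarged sample under $S^++X$ relative to $S^+$. By Cauchy–Schwarz,
$$|f(\partial)\bar g(S^+)|^2\le f(\partial_X)f(\partial_{X'})\,\mathbb E[\ell_X\ell_{X'}]\,\Big|_{X=X'=0}. \tag{14}$$

Consider one observation and condition on its pattern. By the heat equation, the degree-$j$ Taylor term of its likelihood ratio is
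$$\frac1{2^jj!}\,{:}\big(\xi^\top A^{1/2}XA^{1/2}\xi\big)^j{:},$$
where $\xi$ is standard Gaussian on the range of $P^+$. Terms of different degrees are orthogonal. Hence
$$\mathbb E[\ell_X\ell_{X'}]=\Big(1+\sum_{j\ge1}\mathsf k_j(X,X')\Big)^n,$$
where $\mathsf k_j$ is a positive semidefinite kernel, homogeneous of degree $j$ in each argument, and $\mathsf k_1=\frac12\langle X,\mathbb E[A\otimes A]X'\rangle$.

An element of the chaos of order $2j$ has squared norm at most $(2j)!$ times that of its coefficient array. Since $(2j)!\le4^j(j!)^2$ and $\|A\|_{\mathrm{op}}\le(1-\kappa)^{-1}$, we get $\mathsf k_j\preceq(1-\kappa)^{-2j}\langle X,X'\rangle^j$ in the order of positive semidefinite kernels. Also $A\succeq(P+e_0e_0^\top)/2$, so Lemma 1(a) gives $\mathsf k_1\succeq c\langle X,X'\rangle$. By the Schur product theorem, $\mathsf k_j\preceq C^{j-1}\mathsf k_1^j$ for all $j\ge1$.

Using that theorem again, together with $\binom ni\le n^i/i!$, the part of $\mathbb E[\ell_X\ell_{X'}]$ of degree $m$ in each argument is dominated by the corresponding part of $\exp\big(n\mathsf k_1/(1-C\mathsf k_1)\big)$. That part is
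$$\sum_{i=1}^m\binom{m-1}{i-1}C^{m-i}\frac{n^i}{i!}\,\mathsf k_1^m\ \preceq\ \Big(1+\frac{Cm}n\Big)^m\frac{(n\mathsf k_1)^m}{m!}.$$
Finally, $e^{n\mathsf k_1}=\mathbb E\big[{:}e^{\langle Z,X\rangle}{:}\ {:}e^{\langle Z,X'\rangle}{:}\big]$. Applying $f(\partial_X)f(\partial_{X'})$ to $(n\mathsf k_1)^m/m!$ therefore gives $\|{:}f(Z){:}\|_{L^2}^2$. Substituting into (14) completes the proof. ∎
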